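# Finite Partitions without Duality Gap for All-Quadratic Programs with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function over a compact set with nonempty interior defined by linear and convex quadratic inequalities. We characterize the feasible sets for which, for every quadratic objective, Lagrangian bounds on finitely many polytopes certify the exact optimal value. They are the sets without a *skew ridge*, that is, a boundary piece of codimension two on which two constraints are active and which lies in no hyperplane. In particular, no optimality condition is needed for linear constraints together with one convex quadratic constraint or any number of balls. If a skew ridge exists, certification fails for an objective with a unique global minimizer. We also give a problem with two ellipsoids in four variables on which polyhedral subdivision fails even with polynomial multipliers of any degree. The positive result asserts the existence of a partition and does not bound its size.

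**AMS subject classification:** 90C20, 90C26, 90C46, 65K05

**Key words:** Global optimization, Nonconvex quadratic programming, Lagrangian relaxation, Finite termination, Duality gap

## 1. Introduction

We study the problem

$$
\text{(Q)}\qquad \begin{array}{rl}\text{global minimize} & q_0(x)\\ \text{subject to} & q_r(x)\le 0,\quad r=1,\dots,m,\end{array}
$$

where the $q_r$ are polynomials of degree at most two on $\mathbb R^n$ and $q_1,\dots,q_m$ are convex. The feasible set $\Omega$ is assumed to be compact with nonempty interior. The optimal value is denoted by $q^*$.

A branch-and-bound (B&B) method that deletes partition sets by their bounds stops with an exact solution only if finitely many sets with bounds at least $q^*$ cover $\Omega$. Convergence of the bounds does not ensure this, and subdivisions may accumulate at the minimizers [10]. Nowak [14] showed that redundant constraints close the duality gap near a minimizer satisfying a second order condition, and derived a finite algorithm. We ask when such a condition can be dispensed with.

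For linear constraints, finite methods are known which exploit separable concavity [17] or branch on the Karush–Kuhn–Tucker conditions [8]. Simplicial subdivision also underlies copositivity tests [2, 6], and we claim no novelty for the purely linear case. The recent cuts of Qu, Sun and Xu [15] require linear constraints and a second order condition. The disjunctive Positivstellensatz of Ahmadi, Dash, Hua and Stellato [1] requires strict positivity, which fails at the optimal value. For one ellipsoid, exact relaxations are known when the additional linear constraints do not intersect inside it [19, 7, 9]. For two ellipsoids, branching with semidefinite bounds works well in experiments [3], and algebraic methods give approximate solutions in polynomial time [4].

We show that the answer depends on one geometric feature of $\Omega$, its **skew ridges**, defined in Section 2. Sections 3 and 4 prove that an exact partition exists if every global minimizer lies outside the closure of the skew ridges or satisfies Nowak's condition. Minimizers may be degenerate and infinite in number. Section 5 proves the converse: every skew ridge contains the unique minimizer of an objective for which no finite polyhedral cover has exact Lagrangian bounds. In Section 6 we give an instance with two ellipsoids on which $N$ hyperplanes and multipliers of degree $d$ leave a gap of at least $(CN)^{-32d-40}$. Section 7 states the limits of these results.

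## 2. Partitions, Dual Bounds and Ridges

### 2.1. ASSUMPTIONS

Linear equations can be eliminated by passing to the affine hull of the feasible set. We discard constant constraints and repetitions, so that no constraint is a positive multiple of another. By convexity, every constraint is then negative on $\operatorname{int}\Omega$ and has a nonzero gradient wherever it vanishes.

### 2.2. DUAL BOUNDS

Let $L(x,\lambda):=q_0(x)+\sum_r\lambda_rq_r(x)$. For a polytope $S$ define

$$\Lambda(S):=\sup_{\lambda\ge0}\ \min_{x\in S}L(x,\lambda).$$

Every dual bound whose redundant constraints hold throughout $S$ is at most $\Lambda(S)$. Products involving tangent planes of $\Omega$, as in [14], are included by adding these planes to the description of $S$.

A *cover* is a finite family of polytopes whose union contains $\Omega$. It is a *partition* if their interiors are disjoint. It is **exact** if $\Lambda(S)\ge q^*$ for all its members. A finite run of a B&B method with polyhedral partition sets, such dual bounds, and optimality cuts certified by them produces an exact cover.

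Let $S$ be an $n$-simplex with barycentric coordinates $\beta_0,\dots,\beta_n$. We call $S$ *certified* if

$$L(x,\lambda)-q^*=\sum_{k,l}\omega_{kl}\,\beta_k(x)\beta_l(x)\quad\text{for some }\lambda\ge0,\ \omega\ge0. \tag{1}$$

Then the dual bound with the redundant constraints $\beta_k\beta_l\ge0$ of [18] is at least $q^*$, and so is $\Lambda(S)$. Every $n$-simplex inside a certified simplex is certified, since each $\beta_k$ is a nonnegative combination of the new barycentric coordinates.

### 2.3. RIDGES

A *ridge* is a connected real analytic submanifold of $\mathbb R^n$ of dimension $n-2$, contained in $\Omega$, on which two of the constraints vanish. It is **skew** if it lies in no hyperplane. Let $\Sigma$ be the closure of the union of all skew ridges. By analyticity, a nonempty connected open subset of a skew ridge is again a skew ridge.

LEMMA 1. *Let two different constraints $g_1,g_2$ vanish on a connected analytic manifold $M\subset\Omega$. If their gradients are linearly dependent throughout $M$, then $M$ lies in a hyperplane.*

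*Proof.* On $M$ we have $\nabla g_1=c\nabla g_2$ with a continuous function $c>0$. If $c$ is constant, the affine map $\nabla(g_1-cg_2)$ vanishes on $M$. It does not vanish identically because $g_1\ne cg_2$, and the assertion follows.

Otherwise fix $x\in M$. A quadratic $g$ vanishing at $x$ and $y$ satisfies $\nabla g(x)^T(y-x)=\nabla g(y)^T(x-y)$. Applying this to $g_1$ and $g_2$ gives

$$(c(x)-c(y))\,\nabla g_2(x)^T(y-x)=0,\qquad y\in M.$$

Hence a nonempty open subset of $M$ lies in a hyperplane, and so does $M$. □

## 3. Multipliers on Thin Simplices

### 3.1. FLAGS

A *flag* consists of a point $e_0$ and an orthonormal basis $e_1,\dots,e_n$. We write $x=e_0+\sum_{k\ge1}t_ke_k$ and put $t_0=1$. For $0<\delta<1$ let $\delta_0=1$ and $\delta_k=\delta^{3^k}$ for $k\ge1$. The simplex

$$S_\delta:=\{x:\ 1\ge t_1/\delta_1\ge\dots\ge t_n/\delta_n\ge0\}$$

has the vertices $v_k=e_0+\sum_{l=1}^k\delta_le_l$, $0\le k\le n$.

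Write a quadratic function as $f=\sum_{0\le a\le b\le n}f_{ab}t_at_b$, and order the positions $(a,b)$ componentwise. A position is *leading* if it is minimal among those with $f_{ab}\ne0$. We call $f$ *flag-positive* if all its leading coefficients are positive. This includes $f=0$.

We shall test signs along monomial curves, as in the method of Newton polyhedra. A *weight* is a vector with $0=\alpha_0\le\alpha_1\le\dots\le\alpha_n$. It *selects* the leading position $(a,b)$ if $\alpha_a+\alpha_b<\alpha_{a'}+\alpha_{b'}$ for every other leading position $(a',b')$. Since leading positions are incomparable, these satisfy

$$a'<a,\ b'>b\qquad\text{or}\qquad a<a'\le b'<b. \tag{2}$$

Therefore $(a,b)$ is always selected by its *standard weight*, which is $0$ on $[0,a]$, $2$ on $(a,b]$ and $3$ on $(b,n]$.

A selecting weight can be made strictly increasing by a small perturbation. Consider then a curve

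$$t_k=c_k(s)\,s^{\alpha_k},\qquad 1\le k\le n, \tag{3}$$

where each $c_k(s)$ has a positive limit as $s\downarrow0$. For any fixed $\delta$ and all small $s$, the curve lies in $S_\delta$, and $f$ has the sign of $f_{ab}$ along it.

LEMMA 2. *If $f\ge0$ on some $S_\delta$, then $f$ is flag-positive. If $f$ is flag-positive, then for all small $\delta$ it is a nonnegative combination of the products $\beta_k\beta_l$ of $S_\delta$.*

*Proof.* The first statement follows from (3) with standard weights. For the second, let $F$ be the symmetric biaffine form with $F(x,x)=f(x)$. Then $f=\sum_{k,l}F(v_k,v_l)\beta_k\beta_l$, and for $k\le l$

$$F(v_k,v_l)=\sum_{(a,b)\le(k,l)}\kappa_{ab}f_{ab}\delta_a\delta_b,\qquad \kappa_{ab}\in\{\tfrac12,1\}.$$

Each negative term lies strictly above a leading position. The positive term at that position occurs in the same sum and dominates it as $\delta\to0$. □

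A nonzero affine function has exactly one leading position. Thus a given hyperplane misses $\operatorname{int}S_\delta$ for all small $\delta$.

### 3.2. ONE CONSTRAINT

A flag is *admissible* if every $S_\delta$ meets $\operatorname{int}\Omega$. In that case $e_0\in\Omega$.

LEMMA 3. *For an admissible flag and a constraint $g$, either $-g$ is flag-positive, or there are $1\le i<j\le n$ with*

$$g_{0j}<0<g_{ii},\qquad g_{0b}=0\ \ (b<j),\qquad g_{ab}=0\ \ (1\le a<i). \tag{4}$$

*Proof.* If $g_{00}<0$, then $-g$ is flag-positive. Otherwise $g_{00}=0$, and there is a first $j$ with $g_{0j}\ne0$. Let $i\ge1$ be the first index with $g_{ii}>0$, or $i=\infty$ if there is none. The Hessian is positive semidefinite, so $g_{ab}=0$ for $1\le a<i$. The leading positions are therefore $(0,j)$ and, if $i<j$, also $(i,i)$. If $g_{0j}>0$, Lemma 2 gives $g\ge0$ on some $S_\delta$, contrary to admissibility. □

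We call $g$ *critical* if it satisfies (4). The next result is an S-lemma for a flag.

LEMMA 4. *Let $g$ be critical, and let $f$ be a quadratic function with $f\ge0$ on $S_\delta\cap\{g\le0\}$ for some $\delta$. Then $f+\lambda g$ is flag-positive for some $\lambda\ge0$.*

*Proof.* We begin with two observations.

(A) *Every leading coefficient $f_{ab}$ with $a<i$ is positive.* The standard weight satisfies $\alpha_j<2\alpha_i$. Hence $g<0$, and so $f\ge0$, along (3).

(B) *For any $\lambda$, a leading coefficient of $f+\lambda g$ selected by a weight with $\alpha_j=2\alpha_i$ is positive.* Make the weight strictly increasing while keeping this equation. In (3) take $c_k=1$ for $k\ne j$ and $c_j=\tau$. Then $s^{-\alpha_j}g\to g_{0j}\tau+g_{ii}$, locally uniformly in $\tau$. By the intermediate value theorem we can choose $\tau(s)\to g_{ii}/|g_{0j}|$ so that $g=0$ on the curve. There $f+\lambda g=f\ge0$.

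Call a position *low* if $a<i$ and $b<j$. The low positions form a downward closed set on which the coefficients of $g$ vanish. By (A), the low leading coefficients of $f+\lambda g$ are positive for every $\lambda$.

Suppose first that $f_{0b}\ne0$ for some $b<j$. Choose $\lambda\ge0$ with $(f+\lambda g)_{ii}>0$. Every leading position of $f+\lambda g$ is then low or equal to $(i,i)$, and we are done.

Now suppose that $f_{0b}=0$ for all $b<j$. By (A), $\lambda:=-f_{0j}/g_{0j}\ge0$. The function $h:=f+\lambda g$ has $h_{0b}=0$ for $b\le j$. Consider the condition

$$h_{ab}=0\quad\text{for all }(a,b)\le(i,i). \tag{5}$$

Let $(a,b)$ be a leading position of $h$ which is not low. If $a\ge j$, its standard weight has $\alpha_i=\alpha_j=0$, and (B) applies. In the following cases (B) applies as well. The last column is obtained from (2).

| Case | Weight | $\alpha_a+\alpha_b$ | Other leading positions |
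|---|---|---|---|
| $i\le a<j\le b$ | 1 on $(0,a]$, 2 on $(a,b]$, 5 on $(b,n]$ | $3$ | $\ge4$ |
| $i\le a\le b<j$ | 4 on $(0,a]$, 5 on $(a,b]$, 8 on $(b,j]$, 20 on $(j,n]$ | $\le9$ | $\ge10$ |
| $a<i$, $b\ge j$, and (5) holds | 0 on $(0,a]$, 1 on $(a,i]$, 2 on $(i,b]$, 5 on $(b,n]$ | $2$ | $\ge3$ |

The second row uses $h_{0b'}=0$ for $b'\le j$. The third uses (5) to obtain $b'>i$.

Thus $h$ is flag-positive if (5) holds. By (A), it is also flag-positive if $\lambda=0$.

In the remaining case $\lambda>0$, and $h$ has a leading position $P\le(i,i)$. Its coefficient is positive, because $P$ is low or is covered by the second row. Decrease $\lambda$ slightly. The coefficient at $P$ stays positive, and the coefficient at $(0,j)$ becomes positive. Every position which is not low is at least $P$ or at least $(0,j)$. Hence all leading coefficients are now positive. □

### 3.3. REDUCTION TO ONE CONSTRAINT

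LEMMA 5. *Consider an admissible flag with $e_0\notin\Sigma$. For small $\delta$, either $S_\delta\subset\Omega$, or $S_\delta\cap\Omega=S_\delta\cap\{g\le0\}$ for a critical constraint $g$.*

*Proof.* Write $S=S_\delta$. By Lemmas 2 and 3, all noncritical constraints hold on $S$. Suppose that $O:=S\setminus\Omega$ is nonempty. We first show that $O$ is connected.

A critical constraint $g$ with indices $i,j$ vanishes at $v_0,\dots,v_{i-1}$. On $\operatorname{conv}\{v_i,\dots,v_n\}$ it equals $g_{ii}\delta_i^2+O(\delta_i^3)>0$. If $y\in S$ violates $g$, the linearization of $g$ at $y$ is positive at some vertex $v_k$. By convexity $g>0$ on $[y,v_k]$. Hence $k\ge i$, and $g>0$ on $[v_k,v_n]$. So every point of $O$ is joined to $v_n$ within $O$. Moving paths slightly towards the interior shows that $O\cap\operatorname{int}S$ is connected too.

Choose $\hat x\in\operatorname{int}S\cap\operatorname{int}\Omega$. Radial projection from $\hat x$ maps $O\cap\operatorname{int}S$ continuously onto $B:=\partial\Omega\cap\operatorname{int}S$. Thus $B$ is a connected topological manifold of dimension $n-1$.

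The set $Z$ of feasible points with at least two active constraints is closed and semialgebraic. It is a finite union of connected analytic semialgebraic manifolds [5]. Those of dimension $n-1$ lie in hyperplanes by Lemma 1. Those of dimension $n-2$ lie in hyperplanes or in $\Sigma$. For small $\delta$, $\operatorname{int}S$ misses these hyperplanes and $\Sigma$. Hence $Z\cap B$ is empty or has dimension at most $n-3$, and $B\setminus Z$ is connected and dense in $B$.

On $B\setminus Z$ the unique active constraint is locally constant. A single constraint $g$ therefore vanishes on all of $B$. By convexity along the rays from $\hat x$, it is positive on $O\cap\operatorname{int}S$. So $g$ is critical and $\operatorname{int}S\cap\{g\le0\}\subset\Omega$. This set is dense in the convex set $S\cap\{g\le0\}$, which proves the assertion. □

## 4. Existence of Exact Partitions

A minimizer $x^*$ satisfies *Nowak's condition* [14, Assumption 2] if it has Lagrange multipliers $\lambda^*$ such that $\nabla^2q_0$ is positive semidefinite on the subspace orthogonal to all $\nabla q_r(x^*)$ with $\lambda_r^*>0$.

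THEOREM 1. *Let $\Omega$ be as in Section 2.1. Suppose that every global minimizer of (Q) lies outside $\Sigma$ or satisfies Nowak's condition. Then $\Omega$ has a partition into finitely many certified simplices. On each of them (1) holds with at most one nonzero multiplier $\lambda_r$.*

*Proof.* Put $f=q_0-q^*$. In this proof, "certified" includes the restriction to one nonzero multiplier. We first show that for every admissible flag some $S_\delta$ is certified. By Lemma 2 this holds whenever $f\ge0$ on some $S_\delta$, and in particular when $f(e_0)>0$. If $e_0\notin\Sigma$, it follows from Lemmas 5, 4 and 2.

It remains to consider a minimizer $e_0$ satisfying Nowak's condition. For $\lambda_r^*>0$ let $s_r(x)=-\nabla q_r(e_0)^T(x-e_0)$. These affine functions are positive on $\operatorname{int}\Omega$, hence nonnegative on $S_\delta$ for small $\delta$. The distance from $x-e_0$ to the subspace in Nowak's condition is $O(|s(x)|)$. Therefore

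$$f(x)\ge\sum_r\lambda_r^*s_r(x)-C\,|s(x)|\,|x-e_0|\ge0$$

on $S_\delta$ for small $\delta$.

We pass to a finite cover by a compactness argument modeled on that of the real spectrum [5]. Suppose that $\operatorname{int}\Omega$ cannot be covered by finitely many certified simplices and hyperplanes. Then there is an ultrafilter $\mathcal U$ on $\operatorname{int}\Omega$ containing the complement of each such set.

Let $e_0=\lim_{\mathcal U}x$. Given $e_1,\dots,e_{k-1}$, let $\rho_k(x)$ be the component of $x-e_0$ orthogonal to them. It is nonzero on a set of $\mathcal U$, and we put $e_k=\lim_{\mathcal U}\rho_k/|\rho_k|$. This defines a flag with

$$t_k>0,\qquad t_1\to0,\qquad t_{k+1}/t_k\to0$$

along $\mathcal U$. Hence $S_\delta\cap\operatorname{int}\Omega\in\mathcal U$ for every $\delta$. The flag is admissible, so some $S_\delta$ is certified. This contradicts the choice of $\mathcal U$.

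Finitely many certified simplices therefore cover a dense subset of $\Omega$. Being closed, they cover $\Omega$. Form the arrangement of their facet hyperplanes, keep the full-dimensional cells contained in one of the simplices, and triangulate these cells. This gives the partition. □

REMARK 1. We have not used [14, Lemma 8], whose semidefinite form needs an additional hypothesis such as positive definiteness on the subspace. The form $x_1x_2$ is nonnegative on $\{x_1=0\}$, but $x_1x_2+\tau x_1^2$ is indefinite for every $\tau$. Theorem 1 shows that the semidefinite condition still suffices for an exact partition.

## 5. Skew Ridges Prevent Exact Partitions

### 5.1. A SPACE CURVE IN THE RIDGE

We use the following form of Bertini's theorem [11, Proposition 18.10]. Let an irreducible complex projective variety of dimension at least two lie in no hyperplane. Then its section by a general hyperplane is irreducible and spans that hyperplane.

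LEMMA 6. *Let $M$ be a skew ridge on which the constraints $g_1,g_2$ vanish. There are affine coordinates $(u,v,w,z)\in\mathbb R^3\times\mathbb R^{n-3}$ and an analytic arc*

$$\gamma(t)=\big(t,\ t^2+O(t^3),\ t^3+O(t^4),\ 0\big)\in M$$

*such that every constraint active at $0$ vanishes on $\gamma$, and the restrictions of $g_1,g_2$ to $E:=\{z=0\}$ have independent gradients at $0$.*

*Proof.* Necessarily $n\ge3$. By Lemma 1 we may shrink $M$ so that $\nabla g_1,\nabla g_2$ are independent on it. Then $M$ lies in one irreducible component $X$ of the complex variety $\{g_1=g_2=0\}$. It has dimension $n-2$ and lies in no hyperplane.

By Bertini's theorem, a general three-dimensional affine subspace meets $X$ in an irreducible nonplanar curve. The real subspaces meeting $M$ transversally at some point form a nonempty open set in the real Grassmannian, which is Zariski dense. So one of them, $E$, meets $M$ transversally in a nonplanar analytic arc.

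The determinant of the first three derivatives of this arc has only isolated zeros. The same is true of each constraint that does not vanish identically on it. Take as origin a point avoiding all these zeros. Use the three derivatives, suitably scaled, as a basis of $E$, and use $u$ as the parameter. □

### 5.2. THE CONVERSE THEOREM

THEOREM 2. *Let $\Omega$ be as in Section 2.1 and let $M$ be a skew ridge. There is a quadratic objective whose unique global minimizer over $\Omega$ lies in $M$ and for which no cover is exact.*

*Proof.* We use the coordinates of Lemma 6.

*Step 1: the objective.* Choose $\beta$ so that $f_0:=v^2-uw+\beta vw$ is $O(t^6)$ on $\gamma$. The functions $(u,g_1,g_2,z)$ are local coordinates at $0$. Expanding in them gives

$$f_0=z^T\varphi(u)+O(u^6+|z|^2+|g_1|+|g_2|)$$

with an analytic map $\varphi$. Choose an affine map $A(u,v)$ whose value at $\gamma(t)$ is $\varphi(t)+O(t^3)$, and set

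$$f_1:=f_0-z^TA(u,v),\qquad p:=w^2+|z|^2-g_1-g_2 .$$

On $\Omega$ we have $p=w^2+|z|^2+|g_1|+|g_2|$. Since $w=u^3+O(u^4+|z|+|g_1|+|g_2|)$, it follows that $u^6=O(p)$ on $\Omega$ near $0$. Hence $f_1=O(p)$ there, and $p$ vanishes there only at $0$.

At any zero of $p$ in $\Omega$ we have $f_1=v^2$. We claim that $v\ne0$ unless the point is $0$. Otherwise $g_1,g_2$ both vanish at a nonzero point of the $u$-axis. They have double zeros at $0$ on this axis, so they vanish on all of it. The coefficient of $t^2$ in $g_k(\gamma(t))=0$ then gives $\partial_vg_k(0)=0$ for $k=1,2$. This contradicts the independence of the gradients in $E$.

By compactness, for large $K$ the objective

$$q_0:=f_1+Kp$$

is positive on $\Omega\setminus\{0\}$. Its unique minimizer is $0$, and $q^*=0$.

*Step 2: a Lagrangian on one polytope.* Suppose that an exact cover exists. One of its members $S$ contains $\gamma(t)$ for a sequence $t\downarrow0$. A nonzero affine function on $E$ vanishes to order at most three along $\gamma$ at $t=0$. Applying this to the inequalities of $S$, we find $c>0$ such that $S\cap E$ contains the ball in $E$ of radius $ct^3$ about $\gamma(t)$, for all small $t>0$.

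Choose $\lambda^{(l)}\ge0$ with $\min_SL(\cdot,\lambda^{(l)})\ge-1/l$. Evaluation at $0\in S$ shows that the multipliers of constraints inactive at $0$ tend to zero. On $E$ we thus have

$$L(\cdot,\lambda^{(l)})=f_0+Kw^2+h_l+o(1),$$

where the quadratics $h_l$ vanish on $\gamma$.

The sequence $h_l$ is bounded. Otherwise a normalized subsequence converges to a quadratic $h\ne0$ which is nonnegative on $S\cap E$ and vanishes on $\gamma$. Its gradient then vanishes on a nonplanar arc, which forces $h=0$. Passing to a convergent subsequence, we obtain

$$F:=f_0+Kw^2+h\ge0\ \text{ on }S\cap E,\qquad h=0\ \text{ on }\gamma .$$

*Step 3: the contradiction.* We have $F(\gamma(t))=O(t^6)$, and $F$ is nonnegative on a ball of radius $ct^3$ about $\gamma(t)$. Taylor's formula gives $\nabla F(\gamma(t))=O(t^3)$. Each partial derivative of $F$ is affine, so it is a multiple of $w$. Consequently $F=\kappa w^2$ for some $\kappa$.

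With $\tilde u:=u-\beta v-(K-\kappa)w$, it follows that $v^2=\tilde uw$ on $\gamma$. In the coordinates $(\tilde u,v,w)$ the arc is therefore $\tilde u\,(1,s,s^2)$, where $s=v/\tilde u=t+O(t^2)$.

On $E$ write $g_k=b_kv+c_kw+N_k(\tilde u,v,w)$ with a positive semidefinite quadratic form $N_k$. Put $m_k(s)=b_k+c_ks$ and $n_k(s)=N_k(1,s,s^2)\ge0$. The functions $m_1,m_2$ are linearly independent, and along the arc

$$s\,m_k(s)+\tilde u\,n_k(s)=0,\qquad k=1,2 .$$

Hence $n_1,n_2$ are nonzero polynomials and $m_1n_2=m_2n_1$ identically. This implies $m_1m_2\ge0$ on $\mathbb R$. But the product of two linearly independent affine functions of one variable changes sign. □

Theorem 2 applies to every connected open part of a skew ridge. The minimizers it produces are therefore dense in $\Sigma$, so $\Sigma$ cannot be replaced by a smaller closed set in Theorem 1.

### 5.3. THE CHARACTERIZATION

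Theorems 1 and 2 give our main result.

THEOREM 3. *Let $\Omega$ be a compact set with nonempty interior defined by linear and convex quadratic inequalities, normalized as in Section 2.1. The following are equivalent.*

*(i) $\Omega$ has no skew ridge.*

*(ii) Every quadratic objective admits a finite partition into certified simplices.*

*(iii) Every quadratic objective with a unique global minimizer admits an exact cover.*

COROLLARY 1. *These statements hold if $n\le2$. They also hold if the Hessians of all nonlinear constraints are proportional, with any number of linear constraints.*

*Proof.* Skew ridges require $n\ge3$. In the second case, any two constraints have a nonzero linear combination which is affine, and it vanishes on their ridges. □

COROLLARY 2. *Let $n\ge3$ and let $\Omega$ be the intersection of two ellipsoids whose boundaries meet transversally at some point. The statements of Theorem 3 hold if and only if $q_1-cq_2$ is a product of two affine functions for some $c>0$.*

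*Proof.* If it is such a product, every ridge lies in a hyperplane. Conversely, suppose that a ridge through the given point lies in a hyperplane $H$. The restrictions of $q_1,q_2$ to $H$ are strictly convex and vanish on a common piece of an ellipsoidal hypersurface. They are therefore positive multiples of each other. So some $q_1-cq_2$ is divisible by the equation of $H$. □

## 6. Polynomial Multipliers

One might hope to overcome skew ridges by raising the degree of the relaxation. We show that this can fail already for two ellipsoids.

For $m=2$ and a polytope $S$, let $\Lambda_d(S)$ be the supremum of all $\mu$ admitting an identity

$$q_0-\mu=s_0-s_1q_1-s_2q_2+s_3q_1q_2, \tag{6}$$

where $s_0,\dots,s_3$ are polynomials nonnegative on $S$ and $s_1,s_2,s_3$ have degree at most $d$. No sum-of-squares structure is imposed. Thus $\Lambda_d$ dominates $\Lambda$. It also dominates every bound built from terms of degree at most $d+2$ which are products of sums of squares, constraints and linear inequalities of $S$.

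### 6.1. AN EXAMPLE WITH TWO ELLIPSOIDS

For $x=(p,y)\in\mathbb R^2\times\mathbb R^2$ let

$$h_0=|y|^2-p_1^2+6(|p|^2-1),\qquad h_1=p^Ty-p_1,$$

and consider

$$
\text{(E)}\qquad \begin{array}{rl}\text{global minimize} & q_0=1-|p|^2\\ \text{subject to} & q_1=h_0+4h_1\le0,\quad q_2=h_0-4h_1\le0.\end{array}
$$

The quadratic parts of the constraints are $|y\pm2p|^2+p_1^2+2p_2^2$, which are positive definite. Both constraints equal $-6$ at the origin. Expansion gives

$$(6-p_1^2)\,q_0+\frac{2-p_1}{4}\,q_1+\frac{2+p_1}{4}\,q_2=|y-p_1p|^2. \tag{7}$$

On $\Omega$ we have $h_0\le0$, so $|p|^2\le6/5$. By (7), $q^*=0$, and the global minimizers form the curve

$$\gamma(\theta)=(\cos\theta,\ \sin\theta,\ \cos^2\theta,\ \cos\theta\sin\theta).$$

Both constraints vanish on it. Their gradients are independent there, since $\nabla h_1$ has the nonzero $y$-component $p$, while $\nabla h_0-2p_1\nabla h_1=-(6-p_1^2)\nabla q_0$ is nonzero with zero $y$-component. By (7), the Lagrange multipliers at $\gamma(\theta)$ are positive and satisfy

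$$\lambda_1(\theta)+\lambda_2(\theta)=\frac1{6-\cos^2\theta}. \tag{8}$$

The obstruction is that polynomial multipliers cannot reproduce the complex poles of (8).

### 6.2. A LOWER BOUND ON THE GAP

THEOREM 4. *There is an absolute constant $C$ with the following property. Let the feasible set of (E) be covered by polytopes whose defining inequalities use $N$ hyperplanes in total. Then for every $d\ge0$ one of these polytopes satisfies*

$$\Lambda_d(S)\le q^*-(CN)^{-32d-40}.$$

*Proof.* The letters $c,C$ denote positive absolute constants. We use a standard estimate of Remez type:

(R) If a polynomial of degree at most $D\ge1$ has modulus at most $\eta$ on a subset of the unit circle of measure $\sigma>0$, then its coefficients have modulus at most $\eta(C/\sigma)^D$.

It follows by Lagrange interpolation at points $z_0,\dots,z_D$ of the subset with $|z_k-z_l|\ge c\sigma|k-l|/D$.

Let $\ell$ be an affine function with unit gradient. Since $\gamma$ spans $\mathbb R^4$ affinely, $e^{2\mathrm i\theta}\ell(\gamma(\theta))$ is a polynomial of degree at most four in $e^{\mathrm i\theta}$ with a coefficient of modulus at least $c$. By (R), the set where $|\ell(\gamma(\theta))|\le r$ has measure at most $Cr^{1/4}$. For $r=cN^{-4}$, some point $x_0$ of the curve therefore has distance greater than $r$ from all $N$ hyperplanes. A member $S$ of the cover containing $x_0$ contains the ball $B$ of radius $r$ about it.

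Suppose that $\Lambda_d(S)>-\varepsilon$ with $0<\varepsilon\le1$. After adding a constant to $s_0$, identity (6) holds with $\mu=-\varepsilon$. By convexity, $B\cap\Omega$ contains a ball of radius $cr$. On this ball all four terms on the right of (6) are nonnegative, so $0\le s_0\le2$. Since $\deg s_0\le d+4$, the inequalities of Chebyshev and Markov give

$$\|\nabla^2s_0\|\le C^{d+1}r^{-2}\quad\text{on }B .$$

Let $x$ be a point of the curve with $|x-x_0|\le r/2$. Then $s_0(x)=\varepsilon$, and $s_0\ge0$ on $B$. A step of length $r\sqrt\varepsilon/2$ against the gradient shows that $|\nabla s_0(x)|\le C^{d+1}\sqrt\varepsilon/r$. On the other hand, (6) gives

$$\nabla s_0=(s_1-\lambda_1)\nabla q_1+(s_2-\lambda_2)\nabla q_2$$

on the curve, and the two gradients are uniformly independent there. By (8), the function

$$T(\theta):=(6-\cos^2\theta)\,(s_1+s_2)(\gamma(\theta))-1$$

is therefore bounded by $C^{d+1}\sqrt\varepsilon/r$ on an interval of length $cr$.

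With $z=e^{\mathrm i\theta}$, the function $z^{2d+2}T$ is a polynomial of degree at most $4d+4$. At $z=\sqrt6+\sqrt5$ we have $\cos^2\theta=6$ and $T=-1$. Now (R) yields $1\le(C/r)^{4d+5}\sqrt\varepsilon$. Substituting $r=cN^{-4}$ gives $\varepsilon\ge(CN)^{-32d-40}$. □

Thus no finite polyhedral cover certifies the optimal value of (E) by bounds of the form (6), even if the degree varies from polytope to polytope. For fixed $d$, accuracy $\varepsilon$ requires at least $C^{-1}\varepsilon^{-1/(32d+40)}$ hyperplanes.

Taking a single box shows that no level of Lasserre's hierarchy [12] is exact for (E). Failures of finite convergence are known for general polynomial objectives [16], while finite convergence holds generically [13]. Here the data are quadratic, the constraint gradients are independent at every minimizer, strict complementarity holds, and the failure survives every finite polyhedral subdivision.

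## 7. Conclusion

For compact feasible sets with convex quadratic constraints, dual bounds on finitely many polytopes can certify the optimal value of every quadratic objective exactly when there is no skew ridge. Second order conditions are therefore unnecessary for one ellipsoid or several balls with arbitrary linear constraints. For two crossing ellipsoids in general position and $n\ge3$, some condition on the objective is unavoidable.

The results have two limits.

1. Theorem 1 is an existence theorem. It gives no bound on the number of simplices and does not assert that a particular subdivision rule, such as bisection, finds them. We do not know whether their number can be bounded in terms of $n$ and $m$ alone.
2. Theorems 2 and 4 concern polyhedral partition sets and the bounds $\Lambda$ and $\Lambda_d$. They do not apply to methods that add optimality conditions as constraints or use rational multipliers. Indeed, (7) is a certificate of the latter kind for (E).
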